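\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smooth Kantorovich--Rubinstein Potentials\\ for Partial Wasserstein Discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two point sets can be registered by minimizing their partial Wasserstein-1 (PW) discrepancy. Wang, Xue, Lei and Xia express this discrepancy as a maximum over bounded 1-Lipschitz potentials and obtain its gradient by differentiating an optimal potential. However, that potential need not be differentiable at the data. We strengthen their theorem by establishing a duality for potentials whose gradient is also $K$-Lipschitz. The primal form is partial transport corrected by the variance of the transport directions. Its value is within $m/K$ of the PW discrepancy, where $m$ is the transported mass. Based on this duality, we show that smooth potentials with suboptimality $o(1/K)$ recover the true gradient as $K\to\infty$, for arbitrary compactly supported measures and almost every parameter. For generic point sets with unit masses, a finite $K$ is already exact. For $N$ points in $\R^n$, $n\ge2$, perturbed by Gaussian noise of size $\sigma$, exactness fails with probability at most $5\sqrt n\,N^{1+1/n}/(K\sigma)$. The bound $m/K$, the condition $o(1/K)$ and the exponent $1+1/n$ are sharp.
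\end{abstract}

\section{Introduction}

In point set registration, one looks for a transformation that moves a source set onto a reference set. When the sets contain outliers, only part of the mass should be matched. \citet{wang22} therefore minimize the partial Wasserstein-1 (PW) discrepancy. Their main theorem (Theorem~2 there) gives a Kantorovich--Rubinstein (KR) form of the discrepancy and shows that an optimal potential $f$ exists. It also expresses the gradient in the parameter $\theta$ of the transformation as
\begin{equation}\label{eq:old}
\nabla_\theta\cL(\alpha,\beta_\theta)=-\int\nabla_\theta f(\cT_\theta(y))\,d\beta(y).
\end{equation}

Three difficulties limit this formula. 1) The right-hand side may be undefined, even for a single pair of points. The extended version \citep{wang24} accordingly asserts \eqref{eq:old} only where both sides exist. 2) When mass is split, it can be undefined for \emph{every} optimizer and almost every $\theta$ \citep{houdard}. 3) The formula says nothing about approximate optimizers, which are all that training provides.

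To address these difficulties, we bound the curvature of the potential by a constant $K$ and identify the transport problem to which this smaller class is dual. The duality determines the gradient of a smooth optimizer: at each point it is the average of the directions attached to the mass there. This average remains meaningful when mass is split. The KR form of \citet{wang22} is the limit $K=\infty$.

We prove the following for both the mass-type and the distance-type discrepancy.
\begin{itemize}
\item[-] We derive a KR duality for potentials of curvature at most $K$, with attainment on both sides. The bias is at most $m/K$ for the mass type, whatever the dimension and the number of outliers (Theorem~\ref{thm:dual}).
\item[-] We replace \eqref{eq:old} by a limit formula that holds for almost every $\theta$. It needs no regularity of the measures and allows approximate optimizers. For weighted point sets we obtain the sharp rate (Theorem~\ref{thm:grad}).
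\item[-] For generic point sets with unit masses, we show that the original KR form has a $C^{1,1}$ optimizer, for which \eqref{eq:old} holds exactly. We characterize its least curvature and bound it by $O(N^{1+1/n}/\sigma)$ for noisy data. For the mass type we prove a matching lower bound (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Related Work}

Partial transport was developed by \citet{caffarelli} and \citet{figalli}. Variational and dual forms for the distance cost appear in \citet{barrett}, \citet{igbida} and \citet{wang22}. \citet{nietert} obtained a dual with a sup-norm penalty for more general costs and spaces. None of these forms controls the curvature of the potential. Formula \eqref{eq:old} follows \citet{arjovsky}. \citet{houdard} showed that it can fail and proved a gradient formula for entropic transport with a $C^1$ cost.

The closest duality is that of \citet{bolbotowski}, who represent the supremum over functions with bounded Hessian by three-point plans. Their measures have equal masses and barycenters, and only the Hessian is constrained. We constrain the range, the gradient and the Hessian together, which is what allows a comparison with the PW discrepancy. Smoothness of the critic has been used to analyze the stability of adversarial training \citep{chu}, and smoothness of Brenier potentials has been used as a regularizer \citep{paty}. Transport with the Huber cost, which occurs in our proof, is studied by \citet{cardoso}.

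Our proofs borrow several ideas. We build smooth potentials with the regularization of \citet{lasry}, in the form given by \citet{bernard}. \citet{bertucci} applied a related regularization to the squared Wasserstein distance itself. The envelope in Theorem~\ref{thm:exact}(a) is the proximal hull of \citet{rockafellar}, and the tail bound uses the sliding paraboloid method from elliptic equations \citep{savin}. Lemma~\ref{lem:tangent} is related to the differentiability of measures in the KR norm along tangent fields \citep{arroyo}; we prove it directly.

\section{Preliminaries on Partial Wasserstein-1 Discrepancies}

Let $\alpha,\beta$ be finite non-negative Borel measures on a compact set $\Omega\subset\R^n$, with masses $m_\alpha,m_\beta$. For $0\le m\le\min(m_\alpha,m_\beta)$, let $\Gamma_m$ be the set of non-negative measures $\pi$ on $\Omega^2$ with marginals $\pi^1\le\alpha$, $\pi^2\le\beta$ and mass $m(\pi)\ge m$. This set is non-empty, convex and weakly compact. We write both discrepancies as
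\begin{equation}\label{eq:primal}
\cL(\alpha,\beta)=\min_{\pi\in\Gamma_m}\int(|x-y|-h_0)\,d\pi .
\end{equation}
For the \emph{mass type}, $h_0=0$ and every $h\ge0$ is called admissible. For the \emph{distance type}, $m=0$, $h_0>0$ and only $h=h_0$ is admissible. Define
\[
J(f,h)=\int f\,d\alpha-\int(f+h)\,d\beta+mh .
\]
The KR form \citep[Theorems 1 and 2]{wang22} is
\begin{equation}\label{eq:KR}
\cL(\alpha,\beta)=\max\{J(f,h):\ h\text{ admissible},\ f\text{ 1-Lipschitz on }\Omega,\ -h\le f\le0\}.
\end{equation}

We denote the closed Euclidean unit ball by $B$, the projection onto it by $\Pi$, and the norm of $L^2(\alpha)$ by $\|\cdot\|_\alpha$. We put $\omega(z)=z/|z|$ and $\omega(0)=0$.

\section{The Proposed Approach}

We define the smooth problem in Sec.~\ref{sec:form} and give its primal form in Sec.~\ref{sec:dual}. We then treat the gradient in Sec.~\ref{sec:grad} and point sets in Sec.~\ref{sec:exact}.

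\subsection{Problem Formulation}\label{sec:form}

For $0<K<\infty$, let $\cF_K$ be the set of pairs $(f,h)$ with $h$ admissible, $f\in C^1(\R^n)$ and
\begin{equation}\label{eq:class}
-h\le f\le0,\qquad|\nabla f|\le1,\qquad\operatorname{Lip}(\nabla f)\le K .
\end{equation}
We call $\operatorname{Lip}(\nabla f)$ the curvature of $f$, and we set
\begin{equation}\label{eq:smooth}
\cL^K(\alpha,\beta)=\sup_{(f,h)\in\cF_K}J(f,h).
\end{equation}
A pair in $\cF_K$ is \emph{$\eps$-optimal} if $J(f,h)\ge\cL^K-\eps$. Neither $\cL$ nor $\cL^K$ changes when $\Omega$ is enlarged.

\subsection{The KR Form with Bounded Curvature}\label{sec:dual}

A \emph{direction field} is a Borel map $p:\Omega^2\to B$. Given $\pi\in\Gamma_m$, let $p^\alpha$ and $p^\beta$ be the densities of the two marginals of the vector measure $p\pi$ with respect to $\alpha$ and $\beta$. Thus $p^\beta(y)$ is the mean direction of the mass at $y$, with unmatched mass counted as having direction $0$. The total variance of the directions about these means is
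\[
V(\pi,p)=2\int|p|^2d\pi-\|p^\alpha\|_\alpha^2-\|p^\beta\|_\beta^2 .
\]

\begin{theorem}\label{thm:dual}
Let $0<K<\infty$.
\begin{enumerate}
\item[(a)] The supremum in \eqref{eq:smooth} is attained, and
\begin{equation}\label{eq:dual}
\cL^K(\alpha,\beta)=\min_{\pi\in\Gamma_m}\ \max_{p:\Omega^2\to B}\Big\{\int\big(\ip{p}{x-y}-h_0\big)\,d\pi-\frac{V(\pi,p)}{2K}\Big\}.
\end{equation}
\item[(b)] We have $0\le\cL-\cL^K\le\bar m/K$, where $\bar m=m$ for the mass type and $\bar m=\min(m_\alpha,m_\beta)$ for the distance type.
\item[(c)] Let $\pi$ be a minimizer in \eqref{eq:dual}, let $(f,h)\in\cF_K$ be $\eps$-optimal, and put
\[
p_f(x,y)=\Pi\Big(\frac{K(x-y)+\nabla f(x)+\nabla f(y)}2\Big).
\]
Then
\begin{equation}\label{eq:bary}
\|\nabla f-p_f^\alpha\|_\alpha^2+\|\nabla f-p_f^\beta\|_\beta^2\le2K\eps,
\end{equation}
and $|p_f(x,y)-\omega(x-y)|\le4/(K|x-y|)$ for $x\ne y$. If $\eps=0$, then $p_f$ attains the inner maximum in \eqref{eq:dual}.
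\end{enumerate}
\end{theorem}

Without the variance term, the right-hand side of \eqref{eq:dual} is \eqref{eq:primal}. Hence \eqref{eq:KR} is the endpoint $K=\infty$ of this family of dualities. The proof is in Appx.~\ref{app:dual}.

\subsection{Computing the Gradient}\label{sec:grad}

Now let $\beta$ be a finite Borel measure on a compact metric space $Y$, and let $\Theta\subset\R^d$ be open. Let $\cT_\theta:Y\to\Omega$, $\theta\in\Theta$, be Borel maps with $|\cT_\theta(y)-\cT_{\theta'}(y)|\le\Lambda|\theta-\theta'|$. Write $\beta_\theta=(\cT_\theta)_\#\beta$ and $\cL(\theta)=\cL(\alpha,\beta_\theta)$, and define $\cL^K(\theta)$ in the same way.

By the theorems of Rademacher and Fubini, almost every $\theta$ is \emph{regular}: $\cL$ is differentiable at $\theta$, and $D_\theta\cT_\theta(y)$ exists for $\beta$-almost every $y$. At a regular $\theta$, back-propagation through any $f\in C^1$ gives the well-defined vector
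\[
G(\theta,f)=-\int D_\theta\cT_\theta(y)^{\top}\,\nabla f(\cT_\theta(y))\,d\beta(y).
\]

\begin{theorem}\label{thm:grad}
The following hold for almost every $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] Let $K_k\to\infty$ and $K_k\eps_k\to0$. For every sequence $(f_k,h_k)\in\cF_{K_k}$ of $\eps_k$-optimal pairs for $(\alpha,\beta_\theta)$,
\[
\nabla\cL(\theta)=\lim_{k\to\infty}G(\theta,f_k).
\]
The exceptional set does not depend on the sequences.
\item[(b)] If $\alpha$ and $\beta$ are finitely supported, there is $C(\theta)<\infty$ such that, for all $K>0$ and $\eps\ge0$, every $\eps$-optimal $(f,h)\in\cF_K$ satisfies
\begin{equation}\label{eq:rate}
|G(\theta,f)-\nabla\cL(\theta)|\le\frac{C(\theta)}K+\Lambda\sqrt{2m_\beta K\eps}.
\end{equation}
\end{enumerate}
\end{theorem}

The measures in (a) may be singular, may overlap and may split their mass. Taking $m=m_\alpha=m_\beta$ covers the Wasserstein GAN loss. The proof is in Appx.~\ref{app:grad}.

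\subsection{Exactness on Point Sets}\label{sec:exact}

For registration, \citet{wang22} take $\alpha=\sum_{i=1}^q\delta_{x_i}$ and $\beta=\sum_{j=1}^r\delta_{y_j}$. Put $N=q+r$, and regard $\cL$ and $\cL^K$ as functions of $Z=(x_1,\dots,x_q,y_1,\dots,y_r)\in\R^{nN}$. By Theorem~\ref{thm:dual}(a), the least curvature of an exact potential is
\[
K^*(Z)=\inf\{K>0:\cL^K(Z)=\cL(Z)\}\in[0,\infty].
\]

\begin{theorem}\label{thm:exact}
Let $n\ge2$ and let $m$ be an integer.
\begin{enumerate}
\item[(a)] $\cL^K$ is the largest function $F\le\cL$ on $\R^{nN}$ such that $F+\frac K2|\cdot|^2$ is convex.
\item[(b)] For any distinct $x_1,\dots,x_q$, we have $K^*(Z)<\infty$ for almost every $(y_1,\dots,y_r)$. Suppose that $K>K^*(Z)$ and $x_i\ne y_j$ for all $i,j$. Then every maximizer $(f,h)$ of \eqref{eq:smooth} solves \eqref{eq:KR}, $\cL$ is differentiable at $Z$, and $\nabla_{y_j}\cL(Z)=-\nabla f(y_j)$.
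\item[(c)] For every $Z_0\in\R^{nN}$ and $\sigma>0$, if $Z\sim\mathcal N(Z_0,\sigma^2I)$, then
\[
\mathbb P\big(K^*(Z)>K\big)\le\frac{5\sqrt n\,N^{1+1/n}}{K\sigma}\qquad\text{for all }K>0 .
\]
\item[(d)] There is $c_n>0$ with the following property. If $Z\sim\mathcal N(0,\sigma^2I)$ and $q=r$ is large enough, then for some integer $m$ the mass-type discrepancy satisfies $\mathbb P(K^*(Z)\ge c_nN^{1+1/n}/\sigma)\ge1/2$.
\end{enumerate}
\end{theorem}

The transformation of \citet{wang22} is $\cT_\theta(y_j)=y_jA+t+V_j$, with $\theta=(A,t,V_1,\dots,V_r)$. The map $\theta\mapsto(\cT_\theta(y_j))_j$ is linear and onto. By (b), for almost every $\theta$, formula \eqref{eq:old} therefore holds exactly for every maximizer of \eqref{eq:smooth} once $K$ is large. In $\R^3$ the curvature scale in (c) is $N^{4/3}/\sigma$. The proof is in Appx.~\ref{app:exact}.

\section{Examples and Analysis}

We give three mass-type examples showing that the estimates are sharp. In the first two, $Y$ is a single point of mass $1$, $\beta_\theta=\delta_\theta$, $m=1$ and $\Omega$ is a large ball.

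\subsection{Split Mass}

Following \citet{houdard}, let $\alpha=\frac12(\delta_{x_1}+\delta_{x_2})$ in $\R^2$, and let $\theta$ lie off the line through $x_1\neq x_2$. Put $z_i=x_i-\theta$ and $\omega_i=\omega(z_i)$, so that $\nabla\cL(\theta)=-\frac12(\omega_1+\omega_2)$. Every optimizer of \eqref{eq:KR} increases from $\theta$ with slope $1$ in both directions $\omega_i$, so none is differentiable there.

In contrast, Theorem~\ref{thm:dual}(c) shows that a maximizer of \eqref{eq:smooth} has $\nabla f(\theta)=\frac12(p_1+p_2)$, where $(p_1,p_2)\in B^2$ maximizes
\[
\tfrac12\ip{p_1}{z_1}+\tfrac12\ip{p_2}{z_2}-\frac{|p_1-p_2|^2}{8K}.
\]
For large $K$, the optimality condition gives
\[
p_1=\omega\Big(z_1+\frac{p_2-p_1}{2K}\Big)=\omega_1+\frac{\omega_2-\ip{\omega_1}{\omega_2}\omega_1}{2K|z_1|}+O(K^{-2}),
\]
and symmetrically for $p_2$. The two corrections are linearly independent. Hence the gradient error has order exactly $1/K$, as in \eqref{eq:rate}.

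\subsection{Approximate Potentials}

Let $\alpha=\delta_x$, $\ell=|x-\theta|\ge1/K$ and $0\le\lambda\le1$. Define $F$ by
\[
F'(s)=\max\{0,\,1-K\operatorname{dist}(s,[\lambda/K,\ell])\},\qquad F(+\infty)=0 .
\]
Take $f(z)=F(\ip{z-\theta}{\omega(x-\theta)})$ and $h=-F(-\infty)$. Then $(f,h)\in\cF_K$ and $J(f,h)=\ell-\lambda^2/(2K)$. The case $\lambda=0$ shows that $\cL^K=\ell$, so $\eps=\lambda^2/(2K)$. The gradient error is $\lambda=\sqrt{2K\eps}$. Thus the constant in the second term of \eqref{eq:rate} is optimal, and $K_k\eps_k\to0$ cannot be weakened to $K_k\eps_k\le c$ for any $c>0$.

\subsection{The Bias}

Let $\alpha=a\delta_x$ and $\beta=a\delta_y$, with $a\ge m$ and $|x-y|\ge2/K$. The plan $\pi=m\delta_{(x,y)}$ has $V(\pi,p)=2m(1-m/a)|p|^2$. So \eqref{eq:dual} gives $\cL-\cL^K\ge(1-m/a)m/K$. Letting $a\to\infty$ shows that the bound $m/K$ is optimal.

\section{Conclusion}

We extended the KR form of the PW discrepancies to potentials of bounded curvature. These potentials recover the true gradient almost everywhere, and on generic point sets with unit masses they solve the original problem exactly.

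Two questions remain. First, the arguments use Euclidean geometry, and it would be useful to extend them to manifolds. Second, our results concern the whole class $\cF_K$. We have not bounded the size or the training time of a network that reaches accuracy $o(1/K)$ in this class.

\begin{thebibliography}{99}
\bibitem[Arjovsky et~al.(2017)]{arjovsky} M.~Arjovsky, S.~Chintala and L.~Bottou. Wasserstein GAN. arXiv:1701.07875, 2017.
\bibitem[Arroyo-Rabasa et~al.(2026)]{arroyo} A.~Arroyo-Rabasa, A.~Aussedat and G.~Bouchitt\'e. The Monge--Kantorovich tangent bundle to a measure. arXiv:2609.29401, 2026.
\bibitem[Barrett and Prigozhin(2009)]{barrett} J.~W.~Barrett and L.~Prigozhin. Partial $L^1$ Monge--Kantorovich problem: variational formulation and numerical approximation. \emph{Interfaces Free Bound.} 11, 2009.
\bibitem[Bernard(2010)]{bernard} P.~Bernard. Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova} 124, 2010.
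\bibitem[Bertucci and Lions(2024)]{bertucci} C.~Bertucci and P.-L.~Lions. An approximation of the squared Wasserstein distance and an application to Hamilton--Jacobi equations. arXiv:2409.11793, 2024.
\bibitem[Bo{\l}botowski and Bouchitt\'e(2024)]{bolbotowski} K.~Bo{\l}botowski and G.~Bouchitt\'e. Kantorovich--Rubinstein duality theory for the Hessian. arXiv:2412.00516, 2024.
\bibitem[Caffarelli and McCann(2010)]{caffarelli} L.~Caffarelli and R.~McCann. Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \emph{Ann. of Math.} 171, 2010.
\bibitem[Cardoso-Perell\'o and Gonz\'alez-Sanz(2026)]{cardoso} C.~Cardoso-Perell\'o and A.~Gonz\'alez-Sanz. Huber--Wasserstein barycenters for robust distribution-valued data. arXiv:2608.13131, 2026.
\bibitem[Chu et~al.(2020)]{chu} C.~Chu, K.~Minami and K.~Fukumizu. Smoothness and stability in GANs. arXiv:2002.04185, 2020.
\bibitem[Figalli(2010)]{figalli} A.~Figalli. The optimal partial transport problem. \emph{Arch. Ration. Mech. Anal.} 195, 2010.
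\bibitem[Houdard et~al.(2021)]{houdard} A.~Houdard, A.~Leclaire, N.~Papadakis and J.~Rabin. On the existence of optimal transport gradient for learning generative models. arXiv:2102.05542, 2021.
\bibitem[Igbida and Nguyen(2018)]{igbida} N.~Igbida and V.~T.~Nguyen. Optimal partial mass transportation and obstacle Monge--Kantorovich equation. \emph{J. Differential Equations} 264, 2018.
\bibitem[Lasry and Lions(1986)]{lasry} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.
\bibitem[Nietert et~al.(2023)]{nietert} S.~Nietert, R.~Cummings and Z.~Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237, 2023.
\bibitem[Paty et~al.(2019)]{paty} F.-P.~Paty, A.~d'Aspremont and M.~Cuturi. Regularity as regularization: smooth and strongly convex Brenier potentials in optimal transport. arXiv:1905.10812, 2019.
\bibitem[Rockafellar and Wets(1998)]{rockafellar} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.
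\bibitem[Savin(2007)]{savin} O.~Savin. Small perturbation solutions for elliptic equations. \emph{Comm. Partial Differential Equations} 32, 2007.
\bibitem[Wang et~al.(2022)]{wang22} Z.-M.~Wang, N.~Xue, L.~Lei and G.-S.~Xia. Partial Wasserstein adversarial network for non-rigid point set registration. \emph{ICLR}, 2022. arXiv:2203.02227.
\bibitem[Wang et~al.(2024)]{wang24} Z.-M.~Wang, N.~Xue, L.~Lei, R.~J\"ornsten and G.-S.~Xia. Partial distribution matching via partial Wasserstein adversarial networks. arXiv:2409.10499, 2024.
\end{thebibliography}

\appendix
\section*{Appendix}

Sec.~\ref{app:pre} collects the known facts that we use. Secs.~\ref{app:dual}, \ref{app:grad} and \ref{app:exact} prove Theorems~\ref{thm:dual}, \ref{thm:grad} and \ref{thm:exact}.

\section{Preliminaries}\label{app:pre}

\paragraph{Duality with two potentials.} For a continuous cost $c\ge0$ on $\Omega^2$, Propositions 1 and 2 of \citet{wang22} state that
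\begin{equation}\label{eq:two}
\min_{\pi\in\Gamma_m}\int(c-h_0)\,d\pi=\sup\Big\{\int\varphi\,d\alpha-\int(\psi+h)\,d\beta+mh\Big\}.
\end{equation}
The supremum is over admissible $h$ and $\varphi,\psi\in C(\Omega)$ with $\varphi\le0$, $\psi\ge-h$ and $\varphi(x)-\psi(y)\le c(x,y)$. Their second potential is our $-\psi-h$.

\paragraph{Semiconvexity.} If $f+\frac K2|\cdot|^2$ is convex and $f-\frac K2|\cdot|^2$ is concave on $\R^n$, then $f\in C^1$ and $\operatorname{Lip}(\nabla f)\le K$ \citep{lasry,bernard}.

\paragraph{The Huber function.} Let $H(z)=K|z|^2/4$ for $|z|\le2/K$, and $H(z)=|z|-1/K$ otherwise. Then $H(z)\ge\max\{0,|z|-1/K\}$ and
\begin{equation}\label{eq:huber}
H(z)=\max_{p\in B}\Big\{\ip pz-\frac{|p|^2}K\Big\}=\min_{a,b\in\R^n}\Big\{|z+a-b|+\frac K2\big(|a|^2+|b|^2\big)\Big\}.
\end{equation}
Indeed, the maximum is at most the minimum because $|z+a-b|\ge\ip p{z+a-b}$. Both expressions in braces equal $H(z)$ at $p=\Pi(Kz/2)$ and $b=-a=p/K$.

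\section{Our Formulations}\label{app:dual}

\subsection{Construction of Smooth Potentials}

We first determine when a smooth potential fits between two families of paraboloids.

\begin{lemma}[Insertion]\label{lem:insert}
Let $h\ge0$, and let $P_i(z)=\varphi_i-\frac K2|z-a_i|^2$ and $Q_j(z)=\psi_j+\frac K2|z-b_j|^2$ be arbitrary non-empty families. There is a function $f$ satisfying \eqref{eq:class} and $P_i\le f\le Q_j$ for all $i,j$ if and only if
\[
\varphi_i\le0,\qquad\psi_j\ge-h,\qquad\varphi_i-\psi_j\le H(a_i-b_j)\qquad\text{for all }i,j .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:huber}, the conditions say that $P_i\le0$, $Q_j\ge-h$ and $P_i(z')-Q_j(z)\le|z-z'|$ for all $z,z'$. They are therefore necessary. If they hold, then
\[
f_0(z)=\max\Big\{-h,\ \sup_{i,z'}\big(P_i(z')-|z-z'|\big)\Big\}
\]
is 1-Lipschitz, takes values in $[-h,0]$, and satisfies $P_i\le f_0\le Q_j$.

Define the operators
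\[
\mathsf Ig(z)=\inf_w\big\{g(w)+\tfrac K2|z-w|^2\big\},\qquad\mathsf Sg(z)=\sup_w\big\{g(w)-\tfrac K2|z-w|^2\big\}.
\]
They are monotone, they preserve constant bounds and Lipschitz bounds, and $\mathsf{SI}g\le g\le\mathsf{IS}g$. Put $f=\mathsf{SIIS}f_0$. Then $\mathsf{SI}f_0\le f\le\mathsf{IS}f_0$. From $f_0\ge P_i$ we get $\mathsf If_0(a_i)\ge\varphi_i$, and hence $\mathsf{SI}f_0\ge P_i$. In the same way, $\mathsf{IS}f_0\le Q_j$.

It remains to bound the curvature. Write $f=\mathsf Sg$, where
\[
g(w)=\mathsf{IIS}f_0(w)=\inf_{w'}\big\{\mathsf Sf_0(w')+\tfrac K4|w-w'|^2\big\}.
\]
The function $f+\frac K2|\cdot|^2$ is a supremum of affine functions, so it is convex. Similarly, $g-\frac K4|\cdot|^2$ is concave. Finally,
\[
f(z)-\tfrac K2|z|^2=\sup_w\Big\{g(w)-\tfrac K4|w|^2-K\big|z-\tfrac w2\big|^2\Big\}
\]
is concave, because the expression in braces is jointly concave in $(z,w)$.
\end{proof}

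Conversely, let $(f,h)\in\cF_K$, and put
\[
\varphi_f=f+\frac{|\nabla f|^2}{2K},\qquad\psi_f=f-\frac{|\nabla f|^2}{2K}.
\]
Taylor's inequality gives, for all $x,y,z$,
\begin{equation}\label{eq:taylor}
\varphi_f(x)-\frac K2\Big|z-x-\frac{\nabla f(x)}K\Big|^2\le f(z)\le\psi_f(y)+\frac K2\Big|z-y+\frac{\nabla f(y)}K\Big|^2 .
\end{equation}
The two paraboloids are tangent to $f$ at $x$ and at $y$ respectively. By Lemma~\ref{lem:insert},
\begin{equation}\label{eq:jets}
\varphi_f\le0,\qquad\psi_f\ge-h,\qquad\varphi_f(x)-\psi_f(y)\le H\Big(x-y+\frac{\nabla f(x)+\nabla f(y)}K\Big).
\end{equation}

\begin{lemma}[Bounding $h$]\label{lem:h}
For the mass type and every $(f,h)\in\cF_K$, there is $(\tilde f,\tilde h)\in\cF_K$ with $\tilde h\le\operatorname{diam}\Omega+1/K$, $\nabla\tilde f=\nabla f$ on $\Omega$, and $J(\tilde f,\tilde h)\ge J(f,h)$.
\end{lemma}

\begin{proof}
Let $a=\max_\Omega\varphi_f\le0$, $b=\min_\Omega\psi_f\ge-h$ and $\tilde h=a-b$. Then $0\le\tilde h\le\operatorname{diam}\Omega+1/K$. Subtract $a$ from the paraboloids in \eqref{eq:taylor}, for $x,y\in\Omega$, and apply Lemma~\ref{lem:insert} with $\tilde h$. At each point of $\Omega$, the resulting $\tilde f$ lies between two paraboloids tangent to $f-a$. So $\tilde f=f-a$ and $\nabla\tilde f=\nabla f$ on $\Omega$. Finally,
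\[
J(\tilde f,\tilde h)-J(f,h)=-a(m_\alpha-m)+(h+b)(m_\beta-m)\ge0 .\qedhere
\]
\end{proof}

\subsection{The Primal Form}

For $u,v\in C(\Omega;\R^n)$, define
\[
\Phi(\pi,u,v)=\int\Big[H\Big(x-y+\frac{u(x)+v(y)}K\Big)-h_0\Big]d\pi-\frac{\|u\|_\alpha^2+\|v\|_\beta^2}{2K}.
\]

\begin{proposition}[Huber form]\label{prop:huber}
For $(f,h)\in\cF_K$ and $\pi\in\Gamma_m$, we have $J(f,h)\le\Phi(\pi,\nabla f,\nabla f)$. Moreover,
\[
\cL^K=\sup_{u,v}\ \min_{\pi\in\Gamma_m}\Phi(\pi,u,v).
\]
\end{proposition}

\begin{proof}
We have
\[
J(f,h)=\int\varphi_f\,d\alpha-\int(\psi_f+h)\,d\beta+mh-\frac{\|\nabla f\|_\alpha^2+\|\nabla f\|_\beta^2}{2K}.
\]
So \eqref{eq:jets} and \eqref{eq:two} give the first assertion, and with it the inequality $\le$ in the second.

For the reverse inequality, fix $u,v$. Let $(\varphi,\psi,h)$ be feasible in \eqref{eq:two} for the cost $H(x-y+(u(x)+v(y))/K)$. Apply Lemma~\ref{lem:insert} with heights $\varphi(x),\psi(y)$ and centers $x+u(x)/K$, $y-v(y)/K$. It yields $(f,h)\in\cF_K$ such that
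\[
f\ge\varphi-\frac{|u|^2}{2K}\quad\text{and}\quad f\le\psi+\frac{|v|^2}{2K}\qquad\text{on }\Omega .
\]
Insert these bounds in $J$ and take the supremum over $(\varphi,\psi,h)$. By \eqref{eq:two}, $\cL^K\ge\min_\pi\Phi(\pi,u,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
(a) By Lemma~\ref{lem:h}, there is a maximizing sequence with bounded $h$. The Arzel\`a--Ascoli theorem gives a subsequence converging in $C^1_{\rm loc}(\R^n)\times\R$, and its limit is a maximizer.

Let $\Psi(\pi,p)$ be the expression in braces in \eqref{eq:dual}. Since $\pi^1\le\alpha$,
\[
\|p^\alpha\|_\alpha^2=\int\ip{p^\alpha(x)}{p(x,y)}\,d\pi\le\|p^\alpha\|_\alpha\|p\|_\pi ,
\]
and the same holds for $\beta$. So $V(\pi,\cdot)$ is a bounded non-negative quadratic form on $L^2(\pi)$. Hence $\Psi(\pi,\cdot)$ is concave and continuous, and it attains its maximum on the weakly compact set of direction fields.

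Use the first formula in \eqref{eq:huber} and complete the squares in $u$ and $v$. This gives
\begin{equation}\label{eq:key}
\Phi(\pi,u,v)=\max_p\Big\{\Psi(\pi,p)-\frac{\|u-p^\alpha\|_\alpha^2+\|v-p^\beta\|_\beta^2}{2K}\Big\},
\end{equation}
with the maximum attained at $p=\Pi\big((K(x-y)+u(x)+v(y))/2\big)$. Continuous fields are dense in $L^2$, so $\sup_{u,v}\Phi(\pi,u,v)=\max_p\Psi(\pi,p)$.

The expression in braces in \eqref{eq:key} is jointly concave in $(p,u,v)$. Thus $\Phi$ is concave in $(u,v)$, and it is continuous in the uniform norm. It is also affine and weakly continuous in $\pi$. By Sion's minimax theorem, we may exchange the supremum and the minimum in Proposition~\ref{prop:huber}. This proves \eqref{eq:dual}. The minimum is attained because $\sup_{u,v}\Phi$ is lower semicontinuous in $\pi$.

(b) The inequality $\cL^K\le\cL$ follows from \eqref{eq:KR}. Taking $u=v=0$ gives $\cL^K\ge\min_\pi\int(H(x-y)-h_0)\,d\pi$. This minimum is attained by a plan of mass at most $\bar m$: for the mass type, $H\ge0$ allows us to scale any plan down to mass $m$. Now use $H(z)\ge|z|-1/K$.

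(c) By Proposition~\ref{prop:huber} and \eqref{eq:key},
\[
\cL^K-\eps\le\Phi(\pi,\nabla f,\nabla f)=\Psi(\pi,p_f)-\frac{\|\nabla f-p_f^\alpha\|_\alpha^2+\|\nabla f-p_f^\beta\|_\beta^2}{2K}.
\]
Since $\Psi(\pi,p_f)\le\cL^K$, this proves \eqref{eq:bary} and the assertion for $\eps=0$.

Let $R=K|x-y|/2$. We must show $|p_f-\omega(x-y)|\le2/R$, which is trivial for $R\le1$. Otherwise write $p_f=w/\max\{1,|w|\}$, where $|w-R\,\omega(x-y)|\le1$. Then $|\max\{1,|w|\}-R|\le1$, so $|p_f-w/R|\le1/R$. Also $|w/R-\omega(x-y)|\le1/R$, and the bound follows.
\end{proof}

We record one more consequence. A minimizer $\pi$ in \eqref{eq:dual} satisfies $\Phi(\pi,0,0)\le\cL^K\le\cL$. It is therefore nearly optimal for the original problem:
\begin{equation}\label{eq:near}
\int(|x-y|-h_0)\,d\pi\le\cL+\frac{m_\beta}K .
\end{equation}

\section{Differentiability}\label{app:grad}

We first treat a scalar parameter $t$ in an open interval. We split $\beta_t$ into a part that is absolutely continuous with respect to $\alpha$ and a singular part. The first is controlled through the potential and the second through the plan. In this section, $y$ denotes a point of $Y$, and plans are written in the variables $(x,z)$. Let $\dot\cT_t(y)$ be the derivative in $t$ where it exists, and $0$ elsewhere. Both $\cT$ and $\dot\cT$ are jointly Borel.

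\subsection{The Absolutely Continuous Part}

Let $S_t$ be the set of $z$ for which there is an integer $C$ such that $\beta_t(Q)\le C\alpha(Q)$ for all half-open dyadic cubes $Q\ni z$ of side at most $1$. The set $\{(t,z):z\in S_t\}$ is Borel. The maximal such cubes with $\beta_t(Q)>C\alpha(Q)$ have total $\alpha$-mass at most $m_\beta/C$, so $\alpha(S_t^c)=0$. Covering an $\alpha$-null set by disjoint dyadic cubes of small total $\alpha$-mass shows that $\beta_t|_{S_t}\ll\alpha$. Put $A_t=\cT_t^{-1}(S_t)$.

\begin{lemma}[Uniform differentiability]\label{lem:tangent}
For almost every $s$, the functionals
\[
\ell_t(f)=\frac1{t-s}\int_{A_s}\big[f(\cT_t(y))-f(\cT_s(y))\big]\,d\beta(y)
\]
converge as $t\to s$, uniformly over 1-Lipschitz $f:\Omega\to\R$. The limit $\ell$ is continuous on this class for the uniform norm. If $f\in C^1(\R^n)$ and $|\nabla f|\le1$, then $\ell(f)=\int_{A_s}\ip{\nabla f(\cT_s(y))}{\dot\cT_s(y)}\,d\beta$.
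\end{lemma}

\begin{proof}
Let $w_t\in L^1(\alpha;\R^n)$ be the density of $(\cT_t)_\#(1_{A_t}\dot\cT_t\,\beta)$. The maps $t\mapsto w_t$ and $t\mapsto1_{A_t}\in L^1(\beta)$ are bounded, and they are weakly measurable by Fubini's theorem. Their target spaces are separable, so they are strongly measurable by Pettis' theorem. By Lebesgue's differentiation theorem for Bochner integrals, almost every $s$ satisfies
\[
\eta(t):=\frac1{t-s}\int_s^t\Big(\Lambda\|1_{A_\tau}-1_{A_s}\|_{L^1(\beta)}+\|w_\tau-w_s\|_{L^1(\alpha)}\Big)d\tau\longrightarrow0\qquad(t\to s).
\]
For $f\in C^1(\R^n)$ with $|\nabla f|\le1$, the chain rule gives
\[
\ell_t(f)=\frac1{t-s}\int_s^t\int_{A_s}\ip{\nabla f(\cT_\tau(y))}{\dot\cT_\tau(y)}\,d\beta\,d\tau .
\]
Replace $A_s$ by $A_\tau$, and then $w_\tau$ by $w_s$. We obtain $|\ell_t(f)-\int\ip{\nabla f}{w_s}\,d\alpha|\le\eta(t)$, which identifies the limit for such $f$.

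By extension and mollification, these functions are uniformly dense among the 1-Lipschitz functions on $\Omega$. Hence $|\ell_t(f)-\ell_{t'}(f)|\le\eta(t)+\eta(t')$ on the whole class. The limit is continuous because it is a uniform limit of continuous functionals.
\end{proof}

\subsection{Computation of the Gradient}

Let $\xi_s$ be a Borel density of $(\cT_s)_\#(1_{Y\setminus A_s}\dot\cT_s\,\beta)$ with respect to $\beta_s$. We choose it so that $|\xi_s|\le\Lambda$ and $\xi_s=0$ on $S_s$.

\begin{proposition}\label{prop:der}
For almost every $s$, every optimizer $(f,h)$ of \eqref{eq:KR} and every optimizer $\pi$ of \eqref{eq:primal} for $(\alpha,\beta_s)$ satisfy
\[
\cL'(s)=-\ell(f)-\int\ip{\omega(x-z)}{\xi_s(z)}\,d\pi(x,z).
\]
\end{proposition}

\begin{proof}
Let $O(t)\subset C(\Omega)\times\R$ be the set of optimizers of \eqref{eq:KR} at $t$. We use the classical cluster set argument of W.~H.~Young. For each $U$ in a countable base of $C(\Omega)\times\R$, the set $\{t:O(t)\cap U\ne\emptyset\}$ has only countably many points that are isolated from the left or from the right. So, for all but countably many $s$, each $(f,h)\in O(s)$ is a limit of pairs $(f_t,h_t)\in O(t)$ along some sequence $t\downarrow s$, and also along some sequence $t\uparrow s$. Fix such an $s$ that is regular and satisfies Lemma~\ref{lem:tangent}.

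Disintegrate $\pi(dx,dz)=\kappa_z(dx)\beta_s(dz)$ with sub-probability measures $\kappa_z$. Lift the plan to $\hat\pi(dx,dy)=\kappa_{\cT_s(y)}(dx)\beta(dy)$. Let $\tilde\cT_t$ equal $\cT_s$ on $A_s$ and $\cT_t$ elsewhere. The image of $\hat\pi$ under $(x,y)\mapsto(x,\tilde\cT_t(y))$ is a feasible plan between $\alpha$ and $(\tilde\cT_t)_\#\beta$. For these two measures, $J(f_t,h_t)$ equals $\cL(t)+(t-s)\ell_t(f_t)$. Therefore \eqref{eq:KR} gives
\[
\cL(t)+(t-s)\ell_t(f_t)\le\int\big(|x-\tilde\cT_t(y)|-h_0\big)\,d\hat\pi .
\]
We have $x\in S_s$ for $\hat\pi$-almost every $(x,y)$. For these pairs, $y\notin A_s$ implies $x\ne\cT_s(y)$. By dominated convergence, the right-hand side equals
\[
\cL(s)-(t-s)\int\ip{\omega(x-z)}{\xi_s(z)}\,d\pi+o(|t-s|).
\]
By Lemma~\ref{lem:tangent}, $\ell_t(f_t)\to\ell(f)$ along both sequences. Dividing by $t-s$ gives one inequality as $t\downarrow s$ and the opposite one as $t\uparrow s$.
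\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}(a)]
\emph{Scalar parameter.} Fix $s$ as in Proposition~\ref{prop:der}. It suffices to show that every subsequence has a further subsequence along which $G(s,f_k)\to\cL'(s)$.

By Lemma~\ref{lem:h} we may assume that $h_k$ is bounded, without changing $G(s,f_k)$. Let $\pi_k$ minimize \eqref{eq:dual} for $K_k$, and write $p_k=p_{f_k}$. Pass to a subsequence such that $(f_k,h_k)\to(f,h)$ in $C(\Omega)\times\R$ and $\pi_k\to\pi$ weakly. By Theorem~\ref{thm:dual}(b) and \eqref{eq:near}, these limits solve \eqref{eq:KR} and \eqref{eq:primal}. By Lemma~\ref{lem:tangent} and \eqref{eq:bary},
\[
G(s,f_k)=-\ell(f_k)-\int\ip{\nabla f_k}{\xi_s}\,d\beta_s=-\ell(f)-\int\ip{p_k(x,z)}{\xi_s(z)}\,d\pi_k+o(1).
\]

All the plans have second marginal at most $\beta_s$. Approximating $g$ by continuous functions therefore shows that
\[
\int F(x,z)g(z)\,d\pi_k\to\int F(x,z)g(z)\,d\pi\qquad\text{for }F\in C(\Omega^2),\ g\in L^1(\beta_s).
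\]
Let $\chi_\delta:\Omega^2\to[0,1]$ be continuous, equal to $0$ for $|x-z|\le\delta$ and to $1$ for $|x-z|\ge2\delta$. By Theorem~\ref{thm:dual}(c), $\chi_\delta p_k$ converges uniformly to the continuous function $\chi_\delta\,\omega(x-z)$. Hence
\[
\limsup_k\Big|\int\ip{p_k}{\xi_s(z)}\,d\pi_k-\int\ip{\omega(x-z)}{\xi_s(z)}\,d\pi\Big|\le2\int(1-\chi_\delta)|\xi_s(z)|\,d\pi .
\]
As $\delta\to0$, the right-hand side tends to $2\int_{\{x=z\}}|\xi_s(z)|\,d\pi$. This is zero because $x\in S_s$ for $\pi$-almost every $(x,z)$. Proposition~\ref{prop:der} now gives $G(s,f_k)\to\cL'(s)$.

\emph{Vector parameter.} For regular $\theta$ and $1\le i\le d$, let $e_k(\theta)$ be the supremum of $|G_i(\theta,f)-\partial_i\cL(\theta)|$ over the triples $(K,f,h)$ with
\[
(f,h)\in\cF_K,\qquad K>k,\qquad K\big(\cL^K(\theta)-J(f,h)\big)<1/k ,
\]
where $J$ is evaluated at $(\alpha,\beta_\theta)$. The triples with $(f,h)\in\cF_K$ form a convex subset of the separable metrizable space $(0,\infty)\times C^1_{\rm loc}\times\R$. In particular, $\cL^K(\theta)$ is concave, and hence continuous, in $K$. So the two strict inequalities define a relatively open set, on which $G(\theta,f)$ is continuous. The supremum may thus be restricted to a countable dense set of triples that does not depend on $\theta$, and $e_k$ is measurable.

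By the scalar case, $\lim_ke_k=0$ at almost every regular point of each line parallel to the $i$-th axis. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}(b)]
Let $X$ be the support of $\alpha$, and let $y_j$ be the atoms of $\beta$. A Lipschitz map has zero derivative almost everywhere on each level set. So almost every $\theta$ is regular and has $D_\theta\cT_\theta(y_j)=0$ whenever $\cT_\theta(y_j)\in X$. Fix such a $\theta$.

For an atom $z$ of $\beta_\theta$, let $\Xi(z)$ be the $\beta$-weighted average of $D_\theta\cT_\theta(y_j)$ over the $j$ with $\cT_\theta(y_j)=z$. Define the linear map
\[
g(\pi)=-\int\Xi(z)^\top\omega(x-z)\,d\pi .
\]
Suppose that $\pi$ solves \eqref{eq:primal}, and lift it to $\hat\pi$ as above. The function $\theta'\mapsto\int(|x-\cT_{\theta'}(y)|-h_0)\,d\hat\pi$ touches $\cL$ from above at $\theta$ and has gradient $g(\pi)$ there. Thus $g(\pi)=\nabla\cL(\theta)$.

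The set $\Gamma_m$ is a polytope. Writing an arbitrary plan as a convex combination of its finitely many vertices gives a constant $C'$ with
\[
|g(\pi)-\nabla\cL(\theta)|\le C'\Big(\int(|x-z|-h_0)\,d\pi-\cL(\theta)\Big)\qquad\text{for all }\pi\in\Gamma_m .
\]
Now let $\pi$ minimize \eqref{eq:dual}. By \eqref{eq:near}, the right-hand side is at most $C'm_\beta/K$. Let $\delta>0$ be a lower bound for the non-zero distances between $X$ and the atoms of $\beta_\theta$. Since $\Xi=0$ on $X$, Theorem~\ref{thm:dual}(c) and the Cauchy--Schwarz inequality give
\[
|G(\theta,f)-g(\pi)|\le\Lambda\sqrt{2m_\beta K\eps}+\frac{4\Lambda m_\beta}{K\delta}.
\]
Adding the two bounds proves \eqref{eq:rate}.
\end{proof}

\section{Properties of the Potentials on Point Sets}\label{app:exact}

Throughout this section, $\mu$ ranges over the matchings between $\{1,\dots,q\}$ and $\{1,\dots,r\}$ with at least $m$ edges. By integrality of network flows, a linear cost has the same minimum over $\Gamma_m$ as over these matchings. In particular,
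\[
\cL(Z)=\min_\mu C_\mu(Z),\qquad C_\mu(Z)=\sum_{(i,j)\in\mu}\big(|x_i-y_j|-h_0\big).
\]

\subsection{Characterization of Exactness}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a) and (b)]
For $W=(w_1,\dots,w_q,w'_1,\dots,w'_r)$, formula \eqref{eq:huber} gives
\begin{equation}\label{eq:moreau}
E(W):=\min_{Z'}\Big\{\cL(Z')+\frac K2|Z'-W|^2\Big\}=\min_\mu\sum_{(i,j)\in\mu}\big(H(w_i-w'_j)-h_0\big).
\end{equation}
Suppose that the points of $Z$ are distinct. Substitute $w_i=x_i+u(x_i)/K$ and $w'_j=y_j-v(y_j)/K$ in Proposition~\ref{prop:huber}. We obtain
\[
\cL^K(Z)=\max_W\Big\{E(W)-\frac K2|Z-W|^2\Big\},
\]
where the maximum is attained because $E$ is Lipschitz. Both sides are Lipschitz in $Z$, so the identity holds for all $Z$.

Thus $\cL^K$ is the supremum of all paraboloids $c-\frac K2|\cdot-W|^2$ lying below $\cL$. Equivalently, $\cL^K+\frac K2|\cdot|^2$ is the supremum of the affine minorants of $\cL+\frac K2|\cdot|^2$. This proves (a). It also shows that
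\begin{equation}\label{eq:contact}
\cL^K(Z)=\cL(Z)\iff Z\text{ minimizes }\cL+\tfrac K2|\cdot-W|^2\text{ for some }W .
\end{equation}

For (b), fix distinct $x_i$. The costs $C_\mu$ are real-analytic on $(\R^n\setminus\{x_1,\dots,x_q\})^r$, which is connected since $n\ge2$. Two different matchings treat some $y_j$ differently, so their gradients in $y_j$ are different functions. Hence ties occur only on a null set. Off this set, $\cL$ equals a single smooth $C_\mu$ near $Z$ in $\R^{nN}$. Since $\cL$ is globally Lipschitz, for large $K$ we have
\[
\cL(Z')\ge\cL(Z)+\ip{\nabla\cL(Z)}{Z'-Z}-\tfrac K2|Z'-Z|^2\qquad\text{for all }Z' .
\]
So \eqref{eq:contact} holds with $W=Z+\nabla\cL(Z)/K$, and $K^*(Z)<\infty$.

Finally, let $K>K^*(Z)$. Since $\cL^K$ is non-decreasing in $K$, a maximizer $(f,h)$ of \eqref{eq:smooth} solves \eqref{eq:KR}. Let $\mu$ be optimal at $Z$. As functions of the configuration, $J(f,h)\le\cL\le C_\mu$, with equalities at $Z$. If $x_i\ne y_j$ for all $i,j$, both outer functions are differentiable at $Z$. Then so is $\cL$, with the same gradient.
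\end{proof}

\subsection{Upper Bound on the Curvature}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(c)]
Let $\rho$ be the density of $Z$, and let $\mathcal C=\{\cL^K=\cL\}$, which is closed. We map most of the space injectively into $\mathcal C$ with little change of measure.

Put $\delta_j(W)=\min_i|w_i-w'_j|$ and $\mathcal G=\{W:\delta_j(W)>2/K\text{ for all }j\}$. Partition $\mathcal G$ into Borel sets $\mathcal G_\mu$ on which $\mu$ attains the last minimum in \eqref{eq:moreau}. For $W\in\mathcal G_\mu$, define $R(W)$ by moving the two ends of each edge of $\mu$ towards each other, each by $1/K$. Then
\[
E(W)=C_\mu(R(W))+\tfrac K2|R(W)-W|^2\ge\cL(R(W))+\tfrac K2|R(W)-W|^2\ge E(W).
\]
So $\mu$ is optimal at $R(W)$, and $R(W)$ minimizes $\cL+\frac K2|\cdot-W|^2$. By \eqref{eq:contact}, $R(W)\in\mathcal C$.

The map $R$ is injective on all of $\mathcal G$. Indeed, suppose that $R(W)=R(\tilde W)=Z'$ with $W\in\mathcal G_\mu$. Since $C_\mu\ge\cL$ with equality at $Z'$, this point minimizes both $C_\mu+\frac K2|\cdot-W|^2$ and $C_\mu+\frac K2|\cdot-\tilde W|^2$. The edges of $\mu$ have positive length at $Z'$, so $C_\mu$ is differentiable there. Hence $K(W-Z')=\nabla C_\mu(Z')=K(\tilde W-Z')$.

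On $\mathcal G_\mu$, the map $R$ is the restriction of a diffeomorphism that fixes the midpoint of each edge and shortens its difference vector by $2/K$. Its Jacobian is
\[
\prod_{(i,j)\in\mu}\Big(1-\frac2{K|w_i-w'_j|}\Big)^{n-1}.
\]
Also $|R(W)-W|\le\sqrt N/K$. Use $e^{-t}\ge1-t$ and $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$. On $\mathcal G$ we get $\rho(R(W))\operatorname{Jac}R(W)\ge\rho(W)(1-\Delta(W))$, where
\[
\Delta(W)=\frac{\sqrt N\,|W-Z_0|}{K\sigma^2}+\frac N{2K^2\sigma^2}+\frac{2(n-1)}K\sum_{j=1}^r\frac1{\delta_j(W)} .
\]
Outside $\mathcal G$ we have $\Delta\ge1$, because $n\ge2$. The change of variables formula therefore yields
\[
\mathbb P(Z\in\mathcal C)\ge\int_{\mathcal G}\rho(R(W))\operatorname{Jac}R(W)\,dW\ge1-\mathbb E\Delta(Z).
\]

It remains to bound this expectation. We have $\mathbb E|Z-Z_0|\le\sigma\sqrt{nN}$. The volume of $B$ is at most $(2\pi e/n)^{n/2}$, and each $x_i$ has density at most $(2\pi\sigma^2)^{-n/2}$. A union bound gives $\mathbb P(\delta_j\le s)\le(s/s_0)^n$, with $s_0=\sigma\sqrt{n/e}\,q^{-1/n}$. Integrating this tail gives $\mathbb E\,\delta_j^{-1}\le n/((n-1)s_0)$. With $a=\sqrt n\,N^{1+1/n}/(K\sigma)$, we conclude that
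\[
\mathbb P(K^*(Z)>K)\le\mathbb E\Delta(Z)\le a+\tfrac12a^2+2\sqrt e\,a .
\]
This is at most $5a$ when $a\le1/5$. For larger $a$ the claim is trivial.
\end{proof}

\subsection{Lower Bound on the Curvature}

Let $q=r$ and suppose that all points are distinct. Write $\lambda(m)$ for the mass-type discrepancy with mass $m$, and $K^*_m$ for the corresponding least curvature. By \eqref{eq:KR}, $\lambda$ is a supremum of affine functions of $m$. So it is convex, and $\lambda\ge\lambda(0)=0$.

\begin{lemma}\label{lem:second}
For integers $1\le m<q$, we have $\lambda(m+1)-2\lambda(m)+\lambda(m-1)\ge1/K^*_m$.
\end{lemma}

\begin{proof}
If $K_m^*=\infty$, this is convexity. Otherwise let $K>K_m^*$, and let $(f,h)\in\cF_K$ satisfy $J(f,h)=\lambda(m)$. An optimal matching $\mu$ has exactly $m$ edges, and
\begin{equation}\label{eq:slack}
J(f,h)=\sum_{(i,j)\in\mu}\big(f(x_i)-f(y_j)\big)+\sum_{i\text{ unmatched}}f(x_i)-\sum_{j\text{ unmatched}}\big(f(y_j)+h\big).
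\end{equation}
It follows that $f(x_i)-f(y_j)=|x_i-y_j|$ on the edges, $f=0$ at unmatched $x_i$, and $f=-h$ at unmatched $y_j$. In particular, $|\nabla f|=1$ at all matched points. By \eqref{eq:jets}, $-h+\frac1{2K}\le f\le-\frac1{2K}$ at these points.

Put $\tilde h=h-1/K\ge0$ and $\tilde f=\min\{0,\max\{f+\frac1{2K},-\tilde h\}\}$. This pair is feasible in \eqref{eq:KR}, and it gives the same value as $(f,h)$ to every term of \eqref{eq:slack}. Use $(f,h)$ as a competitor for mass $m+1$ and $(\tilde f,\tilde h)$ for mass $m-1$. We get $\lambda(m+1)\ge\lambda(m)+h$ and $\lambda(m-1)\ge\lambda(m)-\tilde h$. Add these inequalities and let $K\downarrow K_m^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(d)]
Divide $[0,\sigma]^n$ into $k^n$ equal cubes, where $k=\lfloor q^{1/n}\rfloor$. Each point falls in a given cube with probability at least $b/q$, where $b=(2\pi e)^{-n/2}$. Let $U$ be the number of cubes that contain both a reference point and a source point. Then $\mathbb EU\ge\gamma q$, with $\gamma=2^{-n}(1-e^{-b})^2$. Moving one point changes $U$ by at most $1$, so $\operatorname{Var}U\le q$ by the Efron--Stein inequality. Put $M=\lfloor\gamma q/4\rfloor$. For large $q$, Chebyshev's inequality gives $\mathbb P(U\ge2M)\ge3/4$.

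On this event, matching points within cubes shows that $\lambda(2M)\le2M\sqrt n\,\sigma/k$. By Lemma~\ref{lem:second} and convexity,
\[
\sum_{m=1}^M\frac1{K^*_m}\le\lambda(M+1)-\lambda(M)\le\frac{\lambda(2M)}M\le\frac{2\sqrt n\,\sigma}k .
\]
So at least two thirds of the indices $m\le M$ satisfy $K^*_m\ge kM/(6\sqrt n\,\sigma)$. Averaging over $m$, some fixed $m$ satisfies this inequality with probability at least $\frac34\cdot\frac23=\frac12$. For large $q$, the product $kM$ is at least $N^{1+1/n}$ times a positive constant depending only on $n$, which completes the proof.
\end{proof}

\end{document}
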